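\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\spn}{\mathsf{span}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}

\title{Dynamic Matroid Intersection: When Rebuilding Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle queries it takes to maintain a large common independent set of two matroids while elements are inserted and deleted. With $n$ elements present and an optimum of size about $r$, rerunning the near-linear algorithm of Blikstad and Tu every $\eps r$ updates maintains a $(1-\eps)$-approximation with $(n/r)\cdot\poly(\log n,1/\eps)$ queries per update. We prove three results about the amortized query complexity.
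\begin{itemize}
\item Rebuilding is optimal, up to these factors, once $\eps$ is inverse logarithmic. If $C\log n\le r\le n/C$ and $\eps\le 1/(200\log(n/r))$, where $C$ is a constant, then $\Omega(n/r)$ independence queries per update are necessary. In particular, no algorithm uses $n^{1-\Omega(1)}\cdot 2^{o(1/\eps)}$ independence or rank queries per update.
\item Every constant approximation ratio above $2/3$ requires $n^{\Omega(1/\log\log n)}$ queries per update, even for transversal matroids and rank queries.
\item With only insertions, or only deletions, $\poly(\log n,1/\eps)$ independence queries per element suffice for a $(1-\eps)$-approximation.
\end{itemize}
The lower bounds are unconditional. They hold for randomized algorithms that know the whole update sequence in advance.
\end{abstract}

\section{Introduction}

\paragraph{Matroid Intersection.}
The input to the matroid intersection problem is a pair of matroids on one ground set, and the task is to find a largest set that is independent in both. Bipartite matching, arborescences and spanning tree packing are all special cases. Blikstad and Tu~\cite{BT25} combined an auction with the sparsification of Quanrud~\cite{Qua24} to compute a $(1-\eps)$-approximation in a near-linear number of queries. For static approximation, general matroids are therefore about as easy as bipartite graphs. We ask whether this remains true when the input changes.

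\paragraph{Oracle Models.}
The matroids are accessed through oracles. An \emph{independence} query tests whether a set is independent in one of them, and a \emph{rank} query returns the size of a largest independent subset. We count only queries. Our algorithms use the weaker independence oracle, while our lower bounds cover both.

\paragraph{Dynamic Algorithms.}
The two matroids are fixed on a universe $V$, and an update inserts an element into the \emph{active set} $E\subseteq V$ or deletes one from it. We write $n$ for an upper bound on $|E|$ and $\opt(E)$ for the size of a largest common independent subset of $E$. An \emph{$\alpha$-approximate} algorithm holds, after each update, a common independent set $S\subseteq E$ with $|S|\ge\alpha\cdot\opt(E)$. It is \emph{fully dynamic} if it supports both kinds of updates, \emph{incremental} if it supports insertions into an initially empty set, and \emph{decremental} if it supports deletions from a given set.

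An update changes $\opt(E)$ by at most one. Hence a static solution of size about $r$ remains good for $\eps r$ updates, and periodic rebuilding with~\cite{BT25} costs $(n/r)\cdot\poly(\log n,1/\eps)$ queries per update. For matching one can do much better when $r$ is small. Gupta and Peng~\cite{GP13} rebuild on a subgraph with $O(r^2)$ edges, which gives update time $O(\sqrt n/\eps^2)$ on graphs with $n$ edges.

\paragraph{Matroids with Unpredictable Hyperplanes.}
An upper bound on $\opt(E)$ is certified by two flats, one in each matroid, whose union contains $E$. In a graph this is a vertex cover, and the endpoints of an edge tell us how the edge relates to every future vertex cover. Our main observation is that an element of a matroid has no such short description, even when the rank is tiny.

We show that $n$ \emph{random} subsets of constant density can simultaneously be the traces of hyperplanes of a matroid of rank $O(\log n)$. With $O(\log n)$ updates, an adversary can make any one hyperplane in each matroid relevant. To complete its solution, the algorithm must then find an element that lies on neither. This is a fresh set intersection problem on $n$ bits, and the work done for earlier hyperplanes does not help with it.

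\paragraph{Our Results.}
Our lower bounds ask very little of the algorithm. It may be randomized, it needs to be correct with probability only $2/3$ at each fixed time, it knows all updates in advance, and it may query any subset of $V$. Its \emph{amortized cost} is the expected number of queries divided by the number of updates. Logarithms are to base two.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds whenever $C\log n\le r\le n/C$ and $\eps\le 1/(200\log(n/r))$. Every fully dynamic $(1-\eps)$-approximate algorithm for matroid intersection has amortized cost $\Omega(n/r)$ with independence queries, and $\Omega(n/(r\log n))$ with rank queries, on some instance with $|E|\le n$ and $\opt(E)\le r$ at all times.
\end{theorem}

In these instances $\opt(E)=\Theta(r)$ after the first $O(r)$ updates. So periodic rebuilding is optimal up to a factor of $\poly(\log n,1/\eps)$, throughout the stated range. Taking $r=\Theta(\log n)$ gives a bound of $\Omega(n/\log n)$ independence queries for $\eps=\Theta(1/\log n)$. This rules out an amortized cost of $n^{1-\Omega(1)}\cdot2^{o(1/\eps)}$, and with it any extension of the bound of~\cite{GP13} to matroids.

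For fixed $\eps$, Theorem~\ref{thm:main} gives only $2^{\Omega(1/\eps)}$. A second construction shows that polylogarithmic cost is impossible here as well.

\begin{theorem}\label{thm:constant}
For every constant $\alpha>2/3$, every fully dynamic $\alpha$-approximate algorithm for matroid intersection has amortized cost $n^{\Omega(1/\log\log n)}$. This holds for rank queries and for pairs of transversal matroids.
\end{theorem}

Both constructions interleave insertions with deletions, and this is necessary.

\begin{theorem}\label{thm:partial}
For every $\eps\in(0,1)$, there are randomized incremental and decremental $(1-\eps)$-approximate algorithms that use $n\cdot\poly(\log n,1/\eps)$ independence queries in total. They succeed with high probability, even against an adaptive adversary.
\end{theorem}

\begin{remark}
We do not prove a polynomial lower bound for constant $\eps$, and we leave this open. Our results also say nothing about the running time of dynamic matching: a graph given as two partition matroids can be learned with $O(\log n)$ queries per edge.
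\end{remark}

\paragraph{Related Work.}
After~\cite{BT25}, Huang and Kobayashi~\cite{HK26} gave a deterministic near-linear approximation algorithm. Maintaining a basis of a single matroid is studied in~\cite{BMNT23}. For dynamic submodular maximization, see the lower bounds of~\cite{CP22} and the algorithms for one matroid in~\cite{BGHJM26}. We are not aware of an earlier superlogarithmic query lower bound for dynamic matroid intersection, or of earlier partially dynamic approximation schemes with polylogarithmic cost for general matroids.

For matching, such partially dynamic schemes are known~\cite{Gup14,BK23,BPS20,CST25}. Fully dynamic matching is closely tied to Ruzsa--Szemer\'edi graphs~\cite{BG24,AKK25} and to online matrix-vector multiplication~\cite{Liu24}.

Several of our tools have predecessors. Harvey~\cite{Har08} and Blikstad, Mukhopadhyay, Nanongkai and Tu~\cite{BMNT23} derived static query lower bounds from communication complexity. Hiding one intersection among public ones goes back to Raz and Wigderson~\cite{RW92}. Balcan and Harvey~\cite{BH18} used uncrossing to build matroids in which many \emph{sparse}, nearly disjoint sets have low rank. Lemma~\ref{lem:hyperplanes} is a counterpart for \emph{dense} sets, which we need because two flats have to cover almost every element. The geometry behind Theorem~\ref{thm:constant} is that of the Ruzsa--Szemer\'edi graphs of~\cite{FLNRRS02,GKK12}. Our decremental algorithm carries the reweighting scheme of~\cite{Cla95,Ass24,Qua24} across deletions. Our incremental algorithm uses a quantitative form of the monotonicity of parametric submodular minimizers~\cite{Top78}.

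\section{Preliminaries}

\paragraph{Matroids.}
A matroid $\M=(V,\I)$ is a nonempty family $\I\subseteq 2^V$, closed under taking subsets, that has the \emph{exchange property}: if $I,I'\in\I$ and $|I|<|I'|$, then $I+e\in\I$ for some $e\in I'\setminus I$. Here $I+e$ means $I\cup\{e\}$. For $i\in\{1,2\}$, we write $\I_i$, $\rank_i$ and $\spn_i$ for the independent sets, rank and span of $\M_i$. We also put
\[
\rank_i(A\mid F)=\rank_i(A\cup F)-\rank_i(F).
\]
In a \emph{free} matroid every set is independent. In a \emph{transversal} matroid each element has a set of neighboring vertices, and a set is independent if its elements can be matched to distinct neighbors.

\paragraph{Covers.}
A \emph{cover} of $E$ is a pair $(A,B)$ with $E\subseteq A\cup B$. Its \emph{size} is $\rank_1(A)+\rank_2(B)$. A common independent set has at most this many elements in $A\cup B$. By the matroid intersection theorem~\cite{Edm70}, the least size of a cover of $E$ is $\opt(E)$.

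\paragraph{The Auction.}
We use the following guarantee of the batch-update auction.

\begin{fact}[{\cite[Section~3]{BT25}}]\label{fact:auction}
Given a set $U$ and parameters $\eps\in(0,1)$ and $\Delta>0$, one can compute a common independent set $S\subseteq U$ and a cover of $U$ of size at most $|S|+\eps\cdot\opt(U)+\Delta$, using $O(|U|+|U|^2/(\eps\Delta))$ independence queries.
\end{fact}

\paragraph{Set Disjointness.}
Alice holds $a\in\{0,1\}^\ell$ and Bob holds $b\in\{0,1\}^\ell$. They are promised that at most one index $j$ has $a_j=b_j=1$.

\begin{fact}[\cite{KS92,Raz92}]\label{fact:disj}
A public-coin protocol that decides with probability $2/3$ whether such an index exists must communicate $\Omega(\ell)$ bits.
\end{fact}

\section{The Lower Bounds}

In both constructions a large set $U$ stays active throughout, and time is divided into $T$ epochs. In epoch $t$, two small sets $Z^1_t$ and $Z^2_t$ are active as well. Between them they span almost all of $U$, and a good solution has to contain many of the exceptions. A string $x$ controls what $Z_t^1$ spans in $\M_1$, and a string $y$ controls what $Z^2_t$ spans in $\M_2$. The following definition lists what we need.

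\begin{definition}\label{def:scheme}
A \emph{hiding scheme} with parameters $(T,k,m,z,\delta)$ consists of the following.
\begin{itemize}
\item Disjoint sets $U$ and $Z^i_t$, for $i\in\{1,2\}$ and $t\in[T]$, with $|Z^1_t|+|Z^2_t|=z$.
\item For each epoch $t\in[T]$, a collection of $k$ disjoint subsets of $U$ of size $m$, called \emph{groups}. A \emph{position} is a pair $(e,t)$ such that $e$ lies in a group of epoch $t$. The set $\Pi$ of positions has size $Tkm$.
\item For each $i\in\{1,2\}$ and $x\in\{0,1\}^\Pi$, a matroid $\M_i^x$ on $U\cup\bigcup_tZ^i_t$ in which each $Z^i_t$ is independent. Some groups may be declared \emph{broken} in $\M_i^x$.
\end{itemize}
For all $i$, $t$, $x$ and $y$, we require:
\begin{enumerate}[(H1)]
\item Every $e\in U$ is spanned by $Z^1_t$ in $\M_1^x$ or by $Z^2_t$ in $\M_2^y$, unless $(e,t)$ is a position with $x_{e,t}=y_{e,t}=1$.
\item If $K$ consists of elements from distinct unbroken groups of epoch $t$, and $x_{e,t}=1$ for all $e\in K$, then $Z^i_t\cup K$ is independent in $\M_i^x$.
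\item If $x$ is uniformly random among the strings of any fixed Hamming weight at least $|\Pi|/4$, then each group is broken in $\M_i^x$ with probability at most $\delta$.
\end{enumerate}
\end{definition}

A scheme and two strings $x,y$ define a dynamic instance. Let $Z_t=Z^1_t\cup Z^2_t$ and $V=U\cup\bigcup_tZ_t$. The matroid $\M_1$ is the direct sum of $\M_1^x$ and the free matroid on $\bigcup_tZ^2_t$. Likewise, $\M_2$ is the direct sum of $\M_2^y$ and the free matroid on $\bigcup_tZ^1_t$.

We first insert $Z_1$ and then $U$. For $t=2,\dots,T$, we insert $Z_t$ and then delete $Z_{t-1}$. Epoch $t$ thus ends with the active set $E_t=U\cup Z_t$. There are at most $|U|+2zT$ updates, and at most $|U|+2z$ elements are active at once. The updates do not depend on $x$ or $y$.

\begin{lemma}\label{lem:reduction}
For every $\delta\in(0,1/8]$ there is a constant $C_\delta$ with the following property. Consider a hiding scheme with $m\ge C_\delta$ in which $\opt(E_t)\le km/C_\delta$ for all $x$, $y$ and $t$. Suppose that
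\begin{equation}\label{eq:gap}
\alpha\bigl(z+(1-3\delta)k\bigr)\ge z+\delta k .
\end{equation}
Then, for some $x$ and $y$, any given $\alpha$-approximate algorithm makes $\Omega_\delta(Tkm)$ independence queries, or $\Omega_\delta(Tkm/\log|V|)$ rank queries, in expectation.
\end{lemma}

\begin{proof}
Suppose that the algorithm makes at most $Q$ queries in expectation for all $x$ and $y$. We turn it into a protocol for set disjointness. Let $R=km/C_\delta$, $\ell=\lceil|\Pi|/4\rceil$ and $p=\lceil Tk\ln(1/\delta)\rceil$. If $C_\delta$ is large, then $3\ell+p\le|\Pi|$.

\emph{The protocol.} Given $a,b\in\{0,1\}^\ell$, Alice and Bob form the strings
\[
a\;1^\ell\,0^\ell\,1^p\,0\cdots0\qquad\text{and}\qquad b\;0^\ell\,1^\ell\,1^p\,0\cdots0
\]
of length $|\Pi|$. A public uniformly random bijection from the coordinates to $\Pi$ turns these into $x$ and $y$. Call a position a \emph{hit} if both $x$ and $y$ are $1$ there. There are $p$ hits that both players know about, and one more if $a$ and $b$ intersect.

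The players simulate the algorithm with public coins. Alice announces the answers to queries to $\M_1$, and Bob those to $\M_2$. Each answer takes $\beta$ bits, where $\beta=1$ for independence queries and $\beta=O(\log|V|)$ for rank queries. Let $S_t$ be the output at the end of epoch $t$. If $|S_t|\le R$, the players exchange $x_{e,t}$ and $y_{e,t}$ for all positions $(e,t)$ with $e\in S_t$. The hits among these positions are said to be \emph{found}. They report an intersection if they find a hit other than the $p$ public ones. Such a report is always correct.

\emph{Many hits are found.} A fixed group of epoch $t$ contains no hit of that epoch with probability at most $(1-p/|\Pi|)^m\le\delta$. Each of $x$ and $y$ is uniform among the strings of its weight, and that weight is at least $\ell$. So by (H3), with probability at least $1-3\delta$ the group contains a hit and is unbroken in both matroids. By (H2), we can add one hit from each such group to $Z_t$ and obtain a common independent set. Therefore
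\[
\mathbb E[\opt(E_t)]\ge z+(1-3\delta)k .
\]
By (H1), every $e\in E_t$ for which $(e,t)$ is not a hit lies in $\spn_1(Z^1_t)\cup\spn_2(Z^2_t)$. A common independent set has at most $z$ such elements. Hence a correct $S_t$ reveals at least $\alpha\cdot\opt(E_t)-z$ hits. For each fixed $x$ and $y$, the set $S_t$ is correct with probability at least $2/3$. With~\eqref{eq:gap}, this shows that at least $\frac23\delta Tk$ hits are found in expectation.

\emph{The secret hit is found.} Suppose that $a$ and $b$ intersect. Condition on $x$, $y$ and the coins of the algorithm. This fixes the set of found hits, while the image of the intersecting coordinate is still uniform among all $p+1$ hits. That coordinate is therefore found with probability at least
\[
\frac{2\delta Tk}{3(p+1)}\ge\gamma,\qquad\text{where }\gamma=\frac{2\delta}{3(\ln(1/\delta)+2)} .
\]
The players abort a simulation that exceeds $2Q/\gamma$ queries. By Markov's inequality, the success probability remains at least $\gamma/2$. Repeating $O(1/\gamma)$ times solves set disjointness with $O_\delta(\beta Q+TR)$ bits, where the hidden constant does not depend on $C_\delta$. By Fact~\ref{fact:disj}, this quantity is $\Omega(Tkm)$. Since $TR=Tkm/C_\delta$, a large enough $C_\delta$ gives $\beta Q=\Omega_\delta(Tkm)$.
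\end{proof}

\subsection{Rebuilding Is Optimal for Small \texorpdfstring{$\eps$}{epsilon}}

The next lemma turns a family of sets into rank constraints. It needs only that any $\tau$ of the sets have a small intersection.

\begin{lemma}\label{lem:hyperplanes}
Let $H_1,\dots,H_T\subseteq W$. For $J\subseteq[T]$, put $H_J=\bigcap_{t\in J}H_t$, with $H_\emptyset=W$. Suppose that $|H_J|\le\tau$ whenever $|J|=\tau$. Then
\[
\I=\bigl\{I\subseteq W:\ |I\cap H_J|\le3\tau-|J|\ \text{ for all $J$ with }|J|\le\tau\bigr\}
\]
is the family of independent sets of a matroid of rank at most $3\tau$.
\end{lemma}

\begin{proof}
The family contains $\emptyset$ and is closed under subsets, and the constraint for $J=\emptyset$ bounds the rank. It remains to prove the exchange property.

Fix $I\in\I$. The inequality $|I\cap H_J|\le3\tau-|J|$ also holds when $\tau<|J|\le2\tau$, because then $|H_J|\le\tau$. Call $J$ \emph{tight} if $|J|\le\tau$ and its inequality is an equality. Let $J$ and $J'$ be tight. Since $H_J\cup H_{J'}\subseteq H_{J\cap J'}$ and $H_J\cap H_{J'}=H_{J\cup J'}$, we have
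\begin{align*}
|I\cap H_{J\cap J'}|&\ge|I\cap H_J|+|I\cap H_{J'}|-|I\cap H_{J\cup J'}|\\
&\ge(3\tau-|J|)+(3\tau-|J'|)-(3\tau-|J\cup J'|)=3\tau-|J\cap J'| .
\end{align*}
So $J\cap J'$ is tight as well.

Now let $I'\in\I$ with $|I'|>|I|$. If no set is tight, then any element of $I'\setminus I$ can be added to $I$. Otherwise, let $J_0$ be the intersection of all tight sets. It is tight, and $H_J\subseteq H_{J_0}$ for every tight $J$. Since $|I'\cap H_{J_0}|\le3\tau-|J_0|=|I\cap H_{J_0}|$, we get $|I'\setminus H_{J_0}|>|I\setminus H_{J_0}|$. Thus some $e\in I'\setminus I$ lies outside $H_{J_0}$. This element takes part in no tight constraint, so $I+e\in\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
h=n/r,\qquad\tau=\lceil12\log h\rceil,\qquad T=m=\lfloor h\tau\rfloor,\qquad k=\lfloor r/(12\tau)\rfloor,\qquad\delta=1/8 .
\]
If $C$ is large, then $h$ is large and $k\ge r/(24\tau)$. The set $U$ is the union of $k$ disjoint groups of size $m$, and every epoch uses the same groups. For each group $G$, each $i$ and each $t$, create a set $Z^i_{t,G}$ of $3\tau-1$ new elements. Let $Z^i_t=\bigcup_GZ^i_{t,G}$, so that $z=2k(3\tau-1)$.

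The matroid $\M_i^x$ is a direct sum, with one summand on $G\cup\bigcup_tZ^i_{t,G}$ for each group $G$. View $(x_{e,t})_{e\in G,\,t\in[T]}$ as an $m\times m$ matrix. If it has a $\tau\times\tau$ submatrix of zeros, we declare $G$ broken. In that case the elements of $G$ are loops and the rest of the summand is free. Otherwise, any $\tau$ of the sets
\[
H_t=Z^i_{t,G}\cup\{e\in G:x_{e,t}=0\}
\]
have fewer than $\tau$ common elements, and the summand is the matroid of Lemma~\ref{lem:hyperplanes}.

We check that this is a hiding scheme. Let $G$ be unbroken, let $e\in G$, and consider the set $Z^i_{t,G}+e$. It has $3\tau$ elements, so it satisfies the constraint for $J=\emptyset$. If $J$ contains an index other than $t$, then it meets $H_J$ in at most one element. It satisfies the constraint for $J=\{t\}$ exactly when $x_{e,t}=1$. Thus $Z^i_{t,G}$ is independent, and it spans $e$ if and only if $x_{e,t}=0$. This gives (H1) and (H2).

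For (H3), any $\tau^2$ given entries are all zero with probability at most $(3/4)^{\tau^2}$. Since $(3/4)^\tau\le h^{-4}$, a group is broken with probability at most
\[
m^{2\tau}(3/4)^{\tau^2}\le(\tau^2/h^2)^\tau\le1/8 .
\]

At most $km+2z\le n/12+r\le n$ elements are ever active. The active elements of each summand have rank at most $6\tau$ in $\M_1$, and at most $6k\tau$ active elements lie outside the summands. Hence $\opt(E)\le12k\tau\le r$ at all times. For large $h$, we also have $m\ge C_\delta$ and $12k\tau\le km/C_\delta$. Finally, $\eps\le1/(12\tau)$ and $z+k\le6k\tau$, so
\[
(1-\eps)(z+5k/8)\ge z+5k/8-k/2=z+k/8 .
\]
This is~\eqref{eq:gap}. By Lemma~\ref{lem:reduction}, the algorithm makes $\Omega(km^2)$ independence queries over $km+2zT=O(k\tau m)$ updates at most. Its amortized cost is $\Omega(m/\tau)=\Omega(n/r)$. Since $|V|=O(n\log n)$, we lose a factor of $O(\log n)$ for rank queries.
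\end{proof}

\subsection{Constant Approximation Ratios}

In the previous scheme the hits form only a $1/O(\tau)$ fraction of the optimum. We now make them almost a third of it, at the price of having fewer epochs.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $q$ be a large even constant and $\delta$ a small constant, both depending on $\alpha$. Let $d$ be a large integer, and set $T=m=\lfloor\exp(d/(4q^2))\rfloor$. By Hoeffding's inequality and a union bound, there are vectors $v_1,\dots,v_T\in\{-1,1\}^d$ with $|\langle v_s,v_t\rangle|\le d/q$ for all $s\ne t$.

\emph{Vertices.} Both transversal matroids use the vertex set $D=\mathbb Z_{qd}^{\,d}$. The \emph{sector} of $u\in D$ in epoch $t$ is
\[
\sigma_t(u)=\left\lfloor\frac{\langle v_t,u\rangle\bmod qd}{d}\right\rfloor\in\mathbb Z_q .
\]
Each sector contains $|D|/q$ vertices. For integers $0\le j\le q$ and epochs $s\ne t$, the choice of the vectors gives
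\begin{equation}\label{eq:sector}
\sigma_t(u+jv_t)=\sigma_t(u)+j\qquad\text{and}\qquad\sigma_t(u+jv_s)-\sigma_t(u)\in\{-1,0,1\}.
\end{equation}
Let $J_1=\{2,\dots,q/2-2\}$ and $J_2=J_1+q/2$. Call $u$ \emph{$i$-open} in epoch $t$ if $\sigma_t(u)\in J_i$.

\emph{Elements.} Let $U=D\times J_1\times[m]$. The groups of epoch $t$ are the sets $\{(c,j)\}\times[m]$ with $\sigma_t(c)=0$ and $j\in J_1$. For an element $e=(c,j,\cdot)$, put $j_1=j$ and $j_2=j+q/2$. Its neighbors in $\M_i^x$ are the vertices
\[
c+j_iv_s\qquad\text{for all epochs $s$ with $\sigma_s(c)=0$ and $x_{e,s}=1$.}
\]
The set $Z^i_t$ has one element for each vertex that is not $i$-open in epoch $t$, and that vertex is its only neighbor. So $Z^i_t$ is independent, and it spans $e$ exactly when $e$ has no $i$-open neighbor. The parameters are
\[
k=(1/2-3/q)|D|\qquad\text{and}\qquad z=(1+6/q)|D| .
\]
No group is broken, so (H3) holds.

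\emph{Property (H1).} Suppose that in epoch $t$ the element $e=(c,j,\cdot)$ has a $1$-open neighbor in $\M_1^x$ and a $2$-open neighbor in $\M_2^y$. By~\eqref{eq:sector}, a neighbor contributed by an epoch $s\neq t$ has its sector within one of $\sigma_t(c)$. The sets $J_1$ and $J_2$ are at cyclic distance four, so at least one of the two neighbors is contributed by epoch $t$. It follows that $\sigma_t(c)=0$. The neighbors contributed by other epochs then lie in sectors $-1$, $0$ and $1$, which are not open. So both open neighbors are contributed by epoch $t$, and $x_{e,t}=y_{e,t}=1$.

\emph{Property (H2).} Match each $e=(c,j,\cdot)\in K$ to $c+j_iv_t$. This vertex has sector $j_i$, so it is $i$-open and is not used by $Z^i_t$. The vertex determines $j$ through its sector, and then it determines $c$. Elements from different groups therefore receive different vertices.

\emph{Counting.} As $q\to\infty$ and $\delta\to0$, the ratio $(z+\delta k)/(z+(1-3\delta)k)$ tends to $2/3$. So we can fix $q$ and $\delta$ such that~\eqref{eq:gap} holds. We also have $\opt(E_t)\le\rank_1(E_t)\le2|D|$, so the other hypotheses of Lemma~\ref{lem:reduction} hold for large $d$. The universe size and the number of updates are both $O(|D|T)$. The algorithm thus makes $\Omega(|D|T^2/\log|V|)$ rank queries, and its amortized cost is $\Omega(T/\log|V|)$.

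Given $n$, choose the largest $d$ with $|V|\le n$. Since $\log|V|=\Theta(d\log d)$, we have $d=\Theta(\log n/\log\log n)$. Hence $T/\log|V|=n^{\Omega(1/\log\log n)}$.
\end{proof}

\section{Partially Dynamic Algorithms}

The lower bounds force an algorithm to scan all active elements again and again. We now show that polylogarithmically many scans suffice when the updates are all of one kind. It is enough to achieve the ratio $1-O(\eps)$, since we can then rescale $\eps$. We may assume that $1/\eps$ is an integer with $10\le1/\eps=O(n)$.

We need three lemmas from the sparsification method of~\cite{Cla95,Ass24,Qua24}. Appendix~\ref{app:static} proves them in the form used here.

\begin{lemma}\label{lem:round}
Let $E$ have at most $n$ elements, each with a positive weight, and let $\mu\ge\max\{1,\opt(E)\}$. Using $O(\mu\log^2n/\eps^4)$ independence queries, we can compute subsets $S\in\I_1\cap\I_2$, $I_1\in\I_1$ and $I_2\in\I_2$ of $E$ with $|I_1|+|I_2|\le|S|+2\eps\mu$. With high probability, the elements of $E$ outside $\spn_1(I_1)\cup\spn_2(I_2)$ carry at most an $\eps$ fraction of the total weight.
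\end{lemma}

We call one use of Lemma~\ref{lem:round} a \emph{round}, and we say that it \emph{misses} the elements outside both spans. They can be listed with $2n$ further queries. Let $L=\lceil\log n/\eps\rceil$.

\begin{lemma}\label{lem:doubling}
Start with unit weights and perform $L$ rounds, each followed by doubling the weights of the missed elements. Elements may be deleted between rounds. If each round misses at most an $\eps$ fraction of the weight, then every surviving element is missed at most $3\eps L$ times.
\end{lemma}

\begin{lemma}\label{lem:static}
Let $|E|\le n$. Using $n\cdot\poly(\log n,1/\eps)$ independence queries, we can compute with high probability a common independent set $S\subseteq E$ and a cover of $E$ of size at most $(1+\eps)|S|$.
\end{lemma}

\subsection{A Decremental Algorithm}

The algorithm maintains an upper bound $\mu$ on $\opt(E)$, initially $n$, and a weight for each element, initially $1$. It calls Algorithm~\ref{alg:refresh} at the start. It then outputs the undeleted part of the returned set $S$, and makes the next call once more than $\eps\mu$ elements of $S$ have been deleted. The weights persist from call to call, and a round that returns a set does not scan $E$.

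\begin{algorithm}[ht]
\caption{Refreshing the solution under deletions}\label{alg:refresh}
\DontPrintSemicolon
\While{$\mu\ge1$}{
Perform a round with the current weights, obtaining $S$, $I_1$ and $I_2$.\;
\lIf{$|S|\ge(1-8\eps)\mu$}{\Return $S$.}
Record a failure, and double the weights of the missed elements.\;
\If{$L$ failures have been recorded for this value of $\mu$}{
Set $\mu\gets(1-3\eps)\mu$ and reset all weights to $1$.\;}
}
\Return $\emptyset$.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:partial}, decremental case]
There are polynomially many rounds, and each uses fresh randomness. So with high probability all of them satisfy Lemma~\ref{lem:round}, whatever the adversary does.

We first show that $\opt(E)\le\mu$ is preserved. Deletions cannot violate it. Consider a moment at which $\mu$ is about to decrease, and let $O$ be a current optimal solution. Its elements were active in all $L$ failed rounds. In each of those rounds, the two spans contain at most $|I_1|+|I_2|\le(1-6\eps)\mu$ elements of $O$. By Lemma~\ref{lem:doubling}, each element of $O$ lies in one of the spans in at least $(1-3\eps)L$ of the rounds. Therefore
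\[
|O|\le\frac{1-6\eps}{1-3\eps}\,\mu\le(1-3\eps)\mu ,
\]
as required. While $\mu\ge1$, the output has size at least $(1-9\eps)\mu\ge(1-9\eps)\opt(E)$. Once $\mu<1$, the empty set is optimal.

The bound $\mu$ takes $O(\log n/\eps)$ values, so there are $O(\log^2n/\eps^2)$ failed rounds. Each costs $O(n\log^2n/\eps^4)$ queries. A successful round costs $O(\mu\log^2n/\eps^4)$ queries. Unless it is the last one, it is followed by more than $\eps\mu$ deletions, to which we charge it. The total is $n\cdot\poly(\log n,1/\eps)$.
\end{proof}

\subsection{An Incremental Algorithm}

It is tempting to keep a small cover and to rebuild when many new elements escape it. The difficulty is that a different cover of the same size may contain all of them, so that the rebuild makes no progress. We avoid this by keeping a pair of sets that nearly contains \emph{every} near-optimal cover, for a slightly tilted notion of size.

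Let $q=2/\eps^2$, and let $a_i=1+i/q$ for $i=0,\dots,2/\eps$. Define
\[
c_i(A,B)=a_i\rank_1(A)+\rank_2(B),
\]
and let $g_i(E)$ be the minimum of $c_i$ over the covers of $E$. Insertions never decrease $g_i$. Moreover, $\opt(E)\le g_i(E)\le(1+\eps)\opt(E)$.

\begin{lemma}\label{lem:tilted}
For $\xi\in(0,1)$, a cover $(A,B)$ of $E$ with $c_i(A,B)\le(1+\xi)g_i(E)$ can be computed with high probability using $n\cdot\poly(\log n,1/\eps,1/\xi)$ independence queries.
\end{lemma}

\begin{proof}
Let $p=q+i$. We define two matroids on $E\times[p]\times[q]$. The first is a direct sum of $p$ copies of $\M_1$, in which $(e,s,t)$ is a parallel copy of $e$ in the $s$-th summand. The second is a direct sum of $q$ copies of $\M_2$, in which $(e,s,t)$ is a parallel copy of $e$ in the $t$-th summand. Each query to these matroids takes at most $2q$ original queries.

A cover $(A,B)$ of $E$ lifts to a cover of size $q\cdot c_i(A,B)$. So Lemma~\ref{lem:static} finds a cover $(\hat A,\hat B)$ of size at most $(1+\xi)q\cdot g_i(E)$. Let $A$ consist of those $e$ such that, for every $s$, some $(e,s,t)$ lies in $\hat A$. Let $B=E\setminus A$. For each $e\in B$, there is an $s$ such that $(e,s,t)\in\hat B$ for all $t$. Hence $\hat A$ has rank at least $p\cdot\rank_1(A)$, and $\hat B$ has rank at least $q\cdot\rank_2(B)$. Dividing their sum by $q$ proves the lemma.
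\end{proof}

The algorithm outputs $\emptyset$ until an element arrives that is a loop in neither matroid. It then calls Algorithm~\ref{alg:rebuild}, which returns a solution $S$ of size $\mu$ and two sets $F$ and $G$.

\begin{algorithm}[ht]
\caption{Rebuilding under insertions}\label{alg:rebuild}
\DontPrintSemicolon
Compute a common independent set $S$ with $|S|\ge(1-\eps)\opt(E)$, by Lemma~\ref{lem:static}.\;
Set $\mu\gets|S|$ and $\eta\gets\eps\mu/(8q)$.\;
For each even $i$, compute a cover $(A_i,B_i)$ of $E$ with $c_i(A_i,B_i)\le g_i(E)+\eta$.\;
Choose an odd $j$ that minimizes $\rank_1(A_{j-1})-\rank_1(A_{j+1})$.\;
\Return $S$, $F=A_{j-1}$ and $G=B_{j+1}$.\;
\end{algorithm}

Since $g_i(E)\le3\mu$, the third line is an application of Lemma~\ref{lem:tilted} with $\xi=\eps/(24q)$.

After a rebuild we output $S$ and grow a set $K$, starting from $\emptyset$. We examine each active element, and afterwards each new one as it arrives. An element joins $K$ if it lies outside both $\spn_1(F\cup K)$ and $\spn_2(G\cup K)$. Given bases of $F$ and $G$, this takes two queries. We rebuild again as soon as $|K|>\eps\mu$. The next lemma shows that this always certifies progress.

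\begin{lemma}\label{lem:progress}
Let $E$ be the active set at the last rebuild, and let $E'\supseteq E$ be the current one. If $|K|>\eps\mu$, then $g_j(E')\ge g_j(E)+\eta$.
\end{lemma}

\begin{proof}
Let $(A,B)$ be any cover of $E'$. For every cover $(X,Y)$ of $E$, both $(A\cup X,B\cap Y)$ and $(A\cap X,B\cup Y)$ are covers of $E$. By submodularity,
\begin{equation}\label{eq:uncross}
c_j(A,B)+c_j(X,Y)\ge c_j(A\cup X,B\cap Y)+c_j(A\cap X,B\cup Y).
\end{equation}

First take $(X,Y)=(A_{j-1},B_{j-1})$, so that $X=F$. The cost $c_j$ equals $c_{j-1}$ plus $1/q$ times the rank of the first set. Since $(X,Y)$ minimizes $c_{j-1}$ up to $\eta$,
\[
c_j(A\cup X,B\cap Y)\ge c_j(X,Y)-\eta+\rank_1(A\mid F)/q .
\]
The last term of~\eqref{eq:uncross} is at least $g_j(E)$. We conclude that
\begin{equation}\label{eq:left}
c_j(A,B)\ge g_j(E)-\eta+\rank_1(A\mid F)/q .
\end{equation}

Next take $(X,Y)=(A_{j+1},B_{j+1})$, so that $Y=G$. Let $\lambda=a_j/a_{j+1}$, and note that $1-\lambda\ge1/(2q)$. The cost $c_j$ equals $\lambda c_{j+1}$ plus $1-\lambda$ times the rank of the second set. Since $(X,Y)$ minimizes $c_{j+1}$ up to $\eta$,
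\[
c_j(A\cap X,B\cup Y)\ge c_j(X,Y)-\eta+\rank_2(B\mid G)/(2q).
\]
The other term on the right of~\eqref{eq:uncross} is at least $g_j(E)$, and so
\begin{equation}\label{eq:right}
c_j(A,B)\ge g_j(E)-\eta+\rank_2(B\mid G)/(2q).
\end{equation}

By construction, $\rank_1(K\mid F)=\rank_2(K\mid G)=|K|$. As $K\subseteq A\cup B$, it follows that
\[
\rank_1(A\mid F)+\rank_2(B\mid G)\ge|K\cap A|+|K\cap B|\ge|K| .
\]
One of the two ranks is at least $|K|/2$. Then~\eqref{eq:left} or~\eqref{eq:right} gives $c_j(A,B)\ge g_j(E)-\eta+\eps\mu/(4q)=g_j(E)+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}, incremental case]
Each static call uses fresh randomness, so we may assume that all of them succeed. Lemma~\ref{lem:progress} with $E'=E$ shows that a rebuild is never triggered before a new element arrives.

We first bound the approximation ratio. There are $1/\eps$ odd indices, and their differences $\rank_1(A_{j-1})-\rank_1(A_{j+1})$ sum to at most $\rank_1(A_0)\le4\mu$. The chosen difference is therefore at most $4\eps\mu$, and
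\[
\rank_1(F)+\rank_2(G)\le4\eps\mu+c_{j+1}(A_{j+1},B_{j+1})\le(1+O(\eps))\mu .
\]
Until the next rebuild, the sets $\spn_1(F\cup K)$ and $\spn_2(G\cup K)$ cover the active set $E'$, and $|K|\le\eps\mu$. Hence $\opt(E')\le(1+O(\eps))|S|$.

To count the rebuilds, consider the potential $\Phi=\sum_{j\text{ odd}}g_j(E)$. At a rebuild we have $\Phi\le3\mu/\eps$. By Lemma~\ref{lem:progress}, it grows by at least $\eta=\eps^3\mu/16$ before the next one, which is a factor of at least $1+\eps^4/48$. From the first rebuild onward, $1/\eps\le\Phi\le2n/\eps$. So there are $O(\log n/\eps^4)$ rebuilds. Each of them, together with the tests for $K$ that follow it, costs $n\cdot\poly(\log n,1/\eps)$ queries.
\end{proof}

\appendix

\section{Proofs of the Sparsification Lemmas}\label{app:static}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We may assume that $E$ is nonempty. Draw $s=\lceil C'\mu\log n/\eps\rceil$ elements independently, with probabilities proportional to the weights, where $C'$ is a large constant. Apply Fact~\ref{fact:auction} to the sample with $\Delta=\eps\mu$. This yields $S$ and a cover $(A,B)$ of the sample. Let $I_1$ be a basis of $A$ in $\M_1$, and let $I_2$ be a basis of $B$ in $\M_2$. Then $|I_1|+|I_2|\le|S|+2\eps\mu\le3\mu$. The number of queries is $O(s+s^2/(\eps^2\mu))=O(\mu\log^2n/\eps^4)$.

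There are at most $(n+1)^{6\mu}$ pairs of subsets of $E$ that each have size at most $3\mu$. Fix a pair whose spans miss more than an $\eps$ fraction of the weight. These spans contain the whole sample with probability at most $\exp(-\eps s)$. By a union bound, with high probability no such pair is returned.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
A round multiplies the total weight by at most $1+\eps$, and deletions only reduce it. A surviving element that is missed $t$ times has weight $2^t\le n(1+\eps)^L$. Hence $t\le\log n+2\eps L\le3\eps L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Find a maximal common independent set greedily, and let $\mu$ be twice its size. Then $\opt(E)\le\mu\le2\,\opt(E)$. If $\mu=0$, the loops of the two matroids form a cover of size zero. Otherwise, perform $L$ rounds as in Lemma~\ref{lem:doubling}, and let $S$ be the largest solution found.

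Let $f_i(e)$ be the fraction of the rounds in which $e\in\spn_i(I_i)$. With high probability, $f_1(e)+f_2(e)\ge1-3\eps$ for every $e\in E$. Let $X_i$ be the basis of $E$ in $\M_i$ that the greedy algorithm finds in order of decreasing $f_i$. It contains a basis of each level set $\{f_i\ge\theta\}$, so
\[
\int_0^1\rank_i(\{f_i\ge\theta\})\,d\theta=\sum_{e\in X_i}f_i(e).
\]
The right side is the average of $|X_i\cap\spn_i(I_i)|$ over the rounds, which is at most the average of $|I_i|$.

For each $\theta\in(0,1-3\eps)$, the sets $\{f_1\ge\theta\}$ and $\{f_2\ge1-3\eps-\theta\}$ form a cover of $E$. Averaging over $\theta$ shows that one of these covers has size
\[
\kappa\le\frac{|S|+2\eps\mu}{1-3\eps}.
\]
We can identify it from $X_1$ and $X_2$ with no further queries. Since $\mu\le2\,\opt(E)\le2\kappa$, we obtain $(1-7\eps)\kappa\le|S|$. Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
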